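\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cO}{\mathcal{O}_{\Omega}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Err}{\mathrm{Err}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}

\title{Schur product based error bounds for Euclidean embedding with outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Euclidean distance matrix and a sparse matrix of outliers can be estimated jointly from a few noisy distances by convex optimization. Zhang, Zhao and Ding derived a risk bound for this estimator by empirical process methods. We give a short proof in which those methods are replaced by one elementary inequality: entrywise multiplication by a distance matrix with bounded entries is bounded in the spectral norm. The only probabilistic tool is the matrix Bernstein inequality. The proof also accounts for the bias caused by squaring the measurements, which the original statement omits. We obtain the stated bound in every regime in which it is true. These include sample sizes of order $rn\log n$ in any embedding dimension $r$, and all admissible sample sizes when $r\le4$. An example with $r=5$ shows that the bias term cannot be dropped in general.
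\end{abstract}

\section{Introduction}

In sensor network localization and in dimensionality reduction, one has to place $n$ points in a space of low dimension $r$ when only some of their distances have been measured. The measurements are noisy, and a few of them carry large positive errors at unknown positions. Ding and Qi \cite{DQb} proposed a convex model for this task, whose variables are a Euclidean distance matrix (EDM) and a nonnegative outlier matrix. Its statistical analysis is due to Zhang, Zhao and Ding \cite{ZZD}. Their main result, \cite[Theorem 1]{ZZD}, bounds the Frobenius error of both estimated matrices with high probability.

The proof in \cite{ZZD} follows Wu \cite{Wu} and the outlier-free analysis of \cite{DQa}. It belongs to the line of work of Negahban and Wainwright \cite{NW}, Klopp \cite{Klopp}, and Klopp, Lounici and Tsybakov \cite{KLT}. The hard step in these arguments is restricted strong convexity, which says that the sampled entries of an error matrix control its full norm. In \cite{ZZD} this step uses a restricted set of matrices, a peeling of that set, Massart's concentration inequality, symmetrization, the contraction principle, and estimates for the expected norms of Rademacher matrices. Errors outside the restricted set are treated as a separate case.

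None of this is needed for distance matrices. Let $W$ be the difference between the empirical and the expected sampling frequencies. For an error matrix $A$, the sampled squared norm differs from its population counterpart by exactly $\langle W\circ A,A\rangle$. If $A$ is a difference of two EDMs with entries at most $b$, a classical inequality of Schur \cite{Schur} gives $\|W\circ A\|_2\le 8b\|W\|_2$, whatever their ranks. Hence the spectral norm of the single matrix $W$ controls all errors at once, and the sampling error can be handled in the same way as the noise.

Spectral bounds on the sampling pattern have been used before. Cand\`es and Recht \cite{CR} applied a Hadamard product inequality to the centered sampling mask while constructing a dual certificate, and Bhojanapalli and Jain \cite{BJ} derived exact recovery from a spectral gap under incoherence. Two works are closest to our argument. Heiman, Schechtman and Shraibman \cite{HSS} tested an expander against the entrywise square of the error to analyze max-norm minimization. Chen and Li \cite{CL} controlled a nonconvex factorized objective by a deterministic inequality involving the centered mask. Here the geometry of an EDM supplies the max-norm bound for one factor of $A\circ A$. We keep the other factor in the nuclear norm, which gives the fast rate.

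The statement of \cite[Theorem 1]{ZZD} needs one correction. If a distance is measured with noise of variance $\eta^2$, its square is biased by $\eta^2$, as is familiar in classical scaling (see, e.g., \cite{Zhao}). We show that the estimation error equals the size $\eta^2\sqrt{n(n-1)}$ of this bias, up to constant factors and a term of the order stated in \cite{ZZD}. So the stated bound holds precisely when it dominates the bias. It does so at the sample size $m=O(rn\log n)$ emphasized in \cite{ZZD}. Under the conventions of that paper, it also does so for every admissible $m$ when $r\le 4$. It can fail when $r=5$.

Section \ref{sec:model} recalls the model and the bound of \cite{ZZD}. Section \ref{sec:bounds} contains the whole proof of the main theorem. Section \ref{sec:detect} derives the companion result on dimension and outlier recovery from the same estimates. Section \ref{sec:example} presents the example with $r=5$, and Section \ref{sec:concl} concludes.

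We use the following notation.
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices with the trace inner product, $\mathbb S^n_h$ is the subspace of matrices with zero diagonal, and $d_h=n(n-1)/2$. We assume $n\ge3$.
\item $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ are the Frobenius (or Euclidean), spectral and nuclear norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the product $\circ$ and the function $\sgn$ are entrywise. Eigenvalues $\lambda_i$ are listed in nonincreasing order.
\item $e_i$ are the coordinate vectors, $\one=\sum_ie_i$, $E=\one\one^T$ and $J=I-E/n$.
\end{itemize}

\section{The EDM embedding model with outliers}\label{sec:model}

A matrix $D$ is an EDM if $D_{ij}=\|p_i-p_j\|^2$ for some points $p_1,\dots,p_n$. Equivalently, $D\in\mathbb S^n_h$ and $-JDJ\succeq0$ \cite{Schoenberg}. In that case $-\frac12JDJ$ is the Gram matrix of the centered points.

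Let $\bar d\in\mathbb S^n_h$ contain the true distances, and let $\bar s\in\mathbb S^n_h$, $\bar s\ge0$, contain the outlier errors. The matrices to be estimated are $\overline D=\bar d\circ\bar d$ and $\overline S=\bar s\circ(\bar s+2\bar d)$. Put $r=\rank(J\overline DJ)\ge1$ and $k=|\supp(\overline S)|$. The data are
\[
y_l=(h_l+\eta\xi_l)^2,\qquad h_l=\langle X_l,\bar d+\bar s\rangle,\qquad l=1,\dots,m,
\]
where $\eta>0$. The hypotheses on sampling and noise are those of \cite[Section 3]{ZZD}.

\begin{assumption}\label{as:sample}
The $X_l$ are i.i.d.\ and equal $\frac12(e_ie_j^T+e_je_i^T)$, $i<j$, with probability $\pi_{ij}$, where $1/(\mu_1d_h)\le\pi_{ij}\le\mu_2/d_h$ and $\mu_1,\mu_2\ge1$. Moreover, $C_0n\log(2n)\le m\le d_h$ for some $C_0>0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The $\xi_l$ are i.i.d.\ and independent of the $X_l$. They satisfy $\Ex\xi_l=0$, $\Ex\xi_l^2=1$ and $\mathbb P(|\xi_l|\ge t)\le c_1\exp(-t^2/c_2)$ for all $t>0$.
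\end{assumption}

The upper bound on $m$ is imposed in \cite{ZZD} just before Lemma 2 there. That paper also adopts the convention that $|\eta\xi_l|$ is smaller than every true distance, which forces $\eta\le\min_{i<j}\bar d_{ij}$. We use this convention only in Corollary \ref{cor}(ii).

Write $\cO(A)=(\langle X_l,A\rangle)_{l=1}^m$, so that $\cO^*(z)=\sum_lz_lX_l$. The estimator $(\widehat D,\widehat S)$ is any optimal solution of
\begin{equation}\label{eq:model}
\begin{array}{cl}
\min&\dfrac1{2m}\|y-\cO(D+S)\|^2+\rho_D\langle I-\widetilde F,-JDJ\rangle+\rho_S\langle E-\widetilde G,S\rangle\\[8pt]
\text{s.t.}&D,S\in\mathbb S^n_h,\quad -JDJ\succeq0,\quad S\ge0.
\end{array}
\end{equation}
The diagonal of $S$ is never observed, and we take it to be zero, as the analysis in \cite{ZZD} does. In that paper $\widetilde F,\widetilde G\in\mathbb S^n$ are built from initial estimators. Here they are arbitrary and may depend on the data. With $\overline P$ the orthogonal projector onto the range of $J\overline DJ$, define $a_D$ and $a_S$ by
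\[
a_D\sqrt r=\|\overline P-\widetilde F\|,\qquad a_S\sqrt k=\|\sgn(\overline S)-\widetilde G\|.
\]
Let $b_D$ and $b_S$ be any numbers such that
\begin{equation}\label{eq:b}
\|\widehat D\|_\infty,\ \|\overline D\|_\infty\le b_D,\qquad \|\widehat S\|_\infty,\ \|\overline S\|_\infty\le b_S.
\end{equation}
In the proof of \cite[Theorem 1]{ZZD}, the level set assumption serves only to provide a solution and such numbers. Finally, put
\[
\omega=\max_lh_l,\qquad \sigma=2\omega\eta+\eta^2,\qquad \Err=\big(\|\widehat D-\overline D\|^2+\|\widehat S-\overline S\|^2\big)^{1/2}.
\]

Fix $\kappa_D,\kappa_S>1$. The penalty parameters of \cite{ZZD} are these multiples of the noise levels:
\begin{equation}\label{eq:rho}
\rho_D=\kappa_D\sigma\theta_D,\qquad\rho_S=\kappa_S\sigma\theta_S,
\end{equation}
where
\[
\theta_D=c\sqrt{\frac{\log(2n)}{nm}},\qquad\theta_S=c\,\frac{\log(2n^2)}m,
\]
and $c$ is a large constant, fixed in Proposition \ref{prop:prob}. Below, $C$ denotes constants that depend only on $C_0,\mu_2,c_1,c_2,\kappa_D,\kappa_S$. After collecting terms, \cite[Theorem 1]{ZZD} asserts that
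\begin{equation}\label{eq:ZZD}
\Err^2\le C\max\{\Gamma_1,\Gamma_2\}
\end{equation}
with probability at least $1-2/n-2/n^2$, where
\begin{align*}
\Gamma_1&=\mu_1d_h(b_D+b_S)^2\sqrt{\log(2n)/m},\\
\Gamma_2&=\mu_1^2d_h^2(\sigma+b_D+b_S)^2\left[(1+a_D)^2\frac{r\log(2n)}{nm}+(1+a_S)^2\frac{k\log^2(2n^2)}{m^2}\right].
\end{align*}

\section{Error bounds for the estimator}\label{sec:bounds}

We first center the noise. Expanding the square in $y_l$ gives
\[
y=\cO(D^\circ+\overline S)+z,\qquad D^\circ=\overline D+\eta^2(E-I),\qquad z_l=2\eta h_l\xi_l+\eta^2(\xi_l^2-1).
\]
The matrix $D^\circ$ is an EDM, because $-JD^\circ J=-J\overline DJ+\eta^2J$. Its distance from $\overline D$ is the bias
\[
\beta=\eta^2\sqrt{n(n-1)}.
\]
Randomness enters the proof through the matrices
\[
N=\frac1m\sum_lX_l,\qquad W=N-\Ex N,\qquad Z=\frac1m\sum_lz_lX_l.
\]
Propositions \ref{prop:opt} and \ref{prop:rsc} are deterministic consequences of the bounds
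\begin{equation}\label{eq:event}
\|W\|_2\le\theta_D,\qquad\|Z\|_2\le\sigma\theta_D,\qquad\|W\|_\infty,\ \|N\|_\infty\le\theta_S,\qquad\|Z\|_\infty\le\sigma\theta_S.
\end{equation}
They compare three measures of the errors $A=\widehat D-D^\circ$ and $B=\widehat S-\overline S$:
\[
\Delta=\big(\|A\|^2+\|B\|^2\big)^{1/2},\qquad Q=\frac1m\|\cO(A+B)\|^2,\qquad R=\theta_D\|A\|_*+\theta_S\|B\|_1.
\]
We abbreviate $\kappa=\min\{\kappa_D,\kappa_S\}$, $b=b_D+b_S+\eta^2$, and
\[
M_0=2\sqrt r\,\theta_D+\sqrt k\,\theta_S,\qquad M=M_0+\kappa_Da_D\sqrt r\,\theta_D+\kappa_Sa_S\sqrt k\,\theta_S.
\]

The first step is the usual decomposability argument of \cite{NRWY}; compare \cite[Proposition 1]{ZZD}. Since the penalties are linear, it needs no subdifferentials.

\begin{proposition}\label{prop:opt}
If \eqref{eq:rho} and \eqref{eq:event} hold, then
\[
Q\le\sigma M(\Delta+\kappa_D\beta)\qquad\text{and}\qquad R\le\Big(M_0+\frac M{\kappa-1}\Big)(\Delta+\kappa_D\beta).
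\]
\end{proposition}

\begin{proof}
The matrix $P=J-\overline P$ is an orthogonal projector of rank $n-r-1$, with $PJ=P$ and $P\overline DP=0$. Put
\[
u=\|PAP\|_*,\qquad v=\sum_{(i,j)\notin\supp(\overline S)}\widehat S_{ij},\qquad w=\theta_Du+\theta_Sv.
\]
The matrix $A-PAP=(I-P)A+PA(I-P)$ has rank at most $2(r+1)\le4r$ and Frobenius norm at most $\|A\|$. Hence $\|A\|_*\le u+2\sqrt r\Delta$. Also $\|B\|_1\le v+\sqrt k\Delta$, so
\begin{equation}\label{eq:R}
R\le w+M_0\Delta.
\end{equation}
Next, $-PAP=(-P\widehat DP)-\eta^2P$ is a difference of positive semidefinite matrices. Therefore $u\le\tr(-PAP)+2\eta^2\tr P\le\tr(-PAP)+2\beta$, and
\begin{equation}\label{eq:pen}
\begin{aligned}
\langle I-\widetilde F,-JAJ\rangle&=\tr(-PAP)+\langle\overline P-\widetilde F,-JAJ\rangle\ge u-2\beta-a_D\sqrt r\Delta,\\
\langle E-\widetilde G,B\rangle&=v+\langle\sgn(\overline S)-\widetilde G,B\rangle\ge v-a_S\sqrt k\Delta.
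\end{aligned}
\end{equation}
At $(\widehat D,\widehat S)$, the derivative of the objective towards the feasible point $(D^\circ,\overline S)$ is nonnegative. Together with \eqref{eq:event}, this gives
\[
Q+\rho_D\langle I-\widetilde F,-JAJ\rangle+\rho_S\langle E-\widetilde G,B\rangle\le\langle Z,A+B\rangle\le\sigma R.
\]
Inserting \eqref{eq:rho}, \eqref{eq:R} and \eqref{eq:pen}, and using $2\theta_D\le M$, we get
\[
Q+\sigma(\kappa-1)w\le\sigma(M\Delta+2\kappa_D\theta_D\beta)\le\sigma M(\Delta+\kappa_D\beta).
\]
Both terms on the left are nonnegative. This bounds $Q$ and $w$, and then \eqref{eq:R} bounds $R$.
\end{proof}

It remains to bound $\Delta$ in terms of $Q$ and $R$. The next lemma replaces the empirical process argument. The display in its proof is Schur's inequality \cite{Schur}.

\begin{lemma}\label{lem:schur}
For every EDM $D$ and every $W\in\mathbb S^n$, we have $\|W\circ D\|_2\le4\|D\|_\infty\|W\|_2$.
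\end{lemma}

\begin{proof}
Realize $D$ by points with $p_1=0$, so that $\|p_i\|^2=D_{1i}\le\|D\|_\infty$. Let $H=\sum_sg_sg_s^T$ be their Gram matrix and $\Lambda$ its diagonal part. Then $W\circ D=\Lambda W+W\Lambda-2W\circ H$, and $\|\Lambda\|_2\le\|D\|_\infty$. For every unit vector $x$,
\[
|x^T(W\circ H)x|=\Big|\sum_s(x\circ g_s)^TW(x\circ g_s)\Big|\le\|W\|_2\sum_ix_i^2H_{ii}\le\|W\|_2\|D\|_\infty.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:rsc}
If Assumption \ref{as:sample}, \eqref{eq:b} and \eqref{eq:event} hold, then $\Delta^2\le2\mu_1d_h(Q+8bR)$.
\end{proposition}

\begin{proof}
Since $Q=\langle N,(A+B)\circ(A+B)\rangle$, we have the identity
\[
\langle\Ex N,A\circ A+B\circ B\rangle=Q-\langle W\circ A,A\rangle-\langle W\circ B+2N\circ A,B\rangle.
\]
The matrices $A$ and $B$ have zero diagonal, and the off-diagonal entries of $\Ex N$ are $\pi_{ij}/2$. So the left side is at least $\Delta^2/(2\mu_1d_h)$. All entries of $\widehat D$, $D^\circ$, $\widehat S$ and $\overline S$ lie in $[0,b]$. Thus $\|W\circ B+2N\circ A\|_\infty\le3b\theta_S$, and Lemma \ref{lem:schur}, applied to $\widehat D$ and $D^\circ$, gives $\|W\circ A\|_2\le8b\theta_D$. The right side is therefore at most $Q+8b\theta_D\|A\|_*+3b\theta_S\|B\|_1\le Q+8bR$.
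\end{proof}

To verify \eqref{eq:event} we use the matrix Bernstein inequality \cite[Theorems 1.4 and 6.2]{Tropp}. Let $Y_l$ be independent centered random matrices in $\mathbb S^{n'}$ that satisfy one of the following conditions:
\begin{itemize}
\item[(a)] $\|Y_l\|_2\le L$ and $\|\sum_l\Ex Y_l^2\|_2\le\nu$;
\item[(b)] $\pm\Ex Y_l^p\preceq\frac{p!}2L^{p-2}V_l^2$ for all integers $p\ge2$, with fixed $V_l\in\mathbb S^{n'}$ and $\|\sum_lV_l^2\|_2\le\nu$.
\end{itemize}
Then, for every $t>0$, we have $\|\sum_lY_l\|_2\le\sqrt{2\nu t}+2Lt$ with probability at least $1-2n'e^{-t}$.

\begin{proposition}\label{prop:prob}
Under Assumptions \ref{as:sample} and \ref{as:noise}, there is $c=c(C_0,\mu_2,c_1,c_2)\ge1$ such that, with probability at least $1-1/n$, the bounds \eqref{eq:event} hold together with
\begin{equation}\label{eq:rows}
\|W\one\|_\infty\le\theta_D,\qquad\|Z\one\|_\infty\le\sigma\theta_D.
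\end{equation}
\end{proposition}

The bounds \eqref{eq:rows} are needed only in Sections \ref{sec:detect} and \ref{sec:example}.

\begin{proof}
Put $t=3\log(2n)$. Let $U_l\in\mathbb S^{n'}$ be a fixed function of $X_l$ with $\|U_l\|_2\le1$, and let $\nu\ge\max\{t,\,m\|\Ex U_1^2\|_2\}$. Apply (a) with $L=2$ to $U_l-\Ex U_l$ and to $U_l^2-\Ex U_l^2$, noting that $U_l^4\preceq U_l^2$. This gives
\[
\Big\|\sum_l(U_l-\Ex U_l)\Big\|_2\le6\sqrt{\nu t},\qquad\Big\|\sum_lU_l^2\Big\|_2\le7\nu.
\]
Now condition on a sample $X_1,\dots,X_m$ satisfying these bounds, which fixes $\sigma$. The $z_l/\sigma$ are independent and centered, and $|z_l|/\sigma\le1+\xi_l^2$. By Assumption \ref{as:noise}, $\Ex(1+\xi_l^2)^p\le\frac{p!}2L^p$ for all $p\ge2$ and some $L=L(c_1,c_2)$. Since $\pm U_l^p\preceq U_l^2$, condition (b) holds for $Y_l=z_lU_l/\sigma$ with $V_l=LU_l$. Hence
\[
\Big\|\sum_lz_lU_l\Big\|_2\le6L\sigma\sqrt{\nu t}.
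\]
The three estimates fail with total probability at most $6n'e^{-t}\le n'/n^3$.

First take $U_l=X_l$ and $U_l=\Diag(X_l\one)$. If $X_l$ samples the pair $(i,j)$, then in both cases $U_l^2=\frac14(e_ie_i^T+e_je_j^T)$. So $\|\Ex U_1^2\|_2\le\mu_2/(2n)$, and $\nu=(\mu_2+3/C_0)m/n$ is admissible. Dividing by $m$ gives all the bounds involving $\theta_D$.

Next take the scalars $U_l=(X_l)_{ij}$ for each $i<j$. Since $m\le d_h$, the value $\nu=\mu_2t$ is admissible, and $\|\Ex N\|_\infty\le\mu_2/m$. This gives all the bounds involving $\theta_S$. The dimensions $n'$ that we used add up to $2n+d_h\le n^2$, so the failure probability is at most $1/n$.
\end{proof}

The three propositions give the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:sample} and \ref{as:noise} hold, and choose $\rho_D,\rho_S$ by \eqref{eq:rho}. On the event of Proposition \ref{prop:prob}, which has probability at least $1-1/n$, every optimal solution of \eqref{eq:model} satisfying \eqref{eq:b} obeys
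\begin{equation}\label{eq:main}
|\Err-\beta|\le K+\sqrt{\kappa_DK\beta},\qquad K=2\mu_1d_h\Big[\sigma M+8b\Big(M_0+\frac M{\kappa-1}\Big)\Big].
\end{equation}
Moreover, $K^2\le C\Gamma_2$, and consequently
\begin{equation}\label{eq:twosided}
\Err^2\le C(\Gamma_2+\beta^2)\qquad\text{and}\qquad\beta^2\le C(\Gamma_2+\Err^2).
\end{equation}
\end{theorem}

\begin{proof}
Propositions \ref{prop:opt} and \ref{prop:rsc} give $\Delta^2\le K(\Delta+\kappa_D\beta)$, so $\Delta\le K+\sqrt{\kappa_DK\beta}$. The triangle inequality gives $|\Err-\beta|\le\Delta$, which proves \eqref{eq:main}. Since $M_0\le M$ and $\eta^2\le\sigma$, we have $K\le C\mu_1d_h(\sigma+b_D+b_S)M$, and hence $K^2\le C\Gamma_2$. Now \eqref{eq:twosided} follows from $\sqrt{\kappa_DK\beta}\le(\kappa_DK+\beta)/2$.
\end{proof}

By \eqref{eq:twosided}, the bound \eqref{eq:ZZD} holds on this event if and only if $\beta^2\le C\max\{\Gamma_1,\Gamma_2\}$, up to the value of the constant. So Theorem \ref{thm:main} yields \cite[Theorem 1]{ZZD} wherever that statement is true. In the following cases it does so without the term $\Gamma_1$.

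\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}, $\Err^2\le C\Gamma_2$ under any one of the following conditions.
\begin{itemize}
\item[(i)] $m\le C\big((\sigma+b_D)/\eta^2\big)^2rn\log(2n)$. This holds in particular if $m\le Crn\log(2n)$.
\item[(ii)] $r\le4$ and $\eta\le\min_{i<j}\bar d_{ij}$.
\item[(iii)] The uncentered noise $\zeta=y-\cO(\overline D+\overline S)$ satisfies the hypothesis of \cite[Propositions 1 and 3]{ZZD}, namely $m\rho_D\ge\kappa_D\|\cO^*(\zeta)\|_2$ and $m\rho_S\ge\kappa_S\|\cO^*(\zeta)\|_\infty$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\beta^2=2d_h\eta^4$ and $d_h\ge n^2/4$,
\[
\frac{\beta^2}{\Gamma_2}\le\frac{8\eta^4m}{(\sigma+b_D)^2rn\log(2n)}.
\]
This settles (i). In case (ii), place the true points in $\mathbb R^4$. The open balls of radius $\eta/2$ around them are disjoint and lie in a ball of radius $\frac32\sqrt{b_D}$. Comparing volumes gives $n\eta^4\le81b_D^2$. As $m\le n^2$, condition (i) holds. In case (iii), the matrix $\cO^*(\zeta)/m$ satisfies the bounds that \eqref{eq:event} requires of $Z$. Propositions \ref{prop:opt} and \ref{prop:rsc} then hold with $(\overline D,\zeta,0)$ in place of $(D^\circ,z,\beta)$, by the same proofs, and give $\Err\le K$.
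\end{proof}

\section{The embedding dimension and the outlier support}\label{sec:detect}

The same event also gives the detection result \cite[Theorem 2]{ZZD}, without Lagrange multipliers. Put
\[
\delta_D=1-\lambda_{r+1}(\widetilde F),\qquad\delta_S=1-\max\{\widetilde G_{ij}:(i,j)\notin\supp(\overline S)\}.
\]
In this section $\rho_D,\rho_S>0$ need not satisfy \eqref{eq:rho}.

\begin{theorem}\label{thm:detect}
There is $C=C(\mu_2)$ such that the following holds on the event of Proposition \ref{prop:prob}. If
\[
\delta_D\rho_D>C(\sigma+\Delta)\theta_D\qquad\text{and}\qquad\delta_S\rho_S>(\sigma+2b)\theta_S,
\]
then $\rank(J\widehat DJ)\le r$ and $\supp(\widehat S)\subseteq\supp(\overline S)$. Both are equalities if, in addition, $\|\widehat D-\overline D\|<\lambda_r(-J\overline DJ)$ and $\|\widehat S-\overline S\|$ is less than every nonzero entry of $\overline S$.
\end{theorem}

\begin{proof}
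The negative gradient of the loss at the solution is $\Upsilon=Z-N\circ(A+B)$. If $\widehat S_{ij}>0$, this entry can be varied in both directions, so $\rho_S(1-\widetilde G_{ij})=\Upsilon_{ij}\le(\sigma+2b)\theta_S$. This forces $(i,j)\in\supp(\overline S)$.

Suppose that $\rank(J\widehat DJ)>r$. Then the range of $J\widehat DJ$ contains a unit vector $x$ orthogonal to $r$ leading eigenvectors of $\widetilde F$. Let $T_{ij}=(x_i-x_j)^2$. Since $-JTJ=2xx^T$, both $\widehat D\pm\varepsilon T$ are EDMs for small $\varepsilon$. Optimality gives
\[
2\delta_D\rho_D\le2\rho_D(1-x^T\widetilde Fx)=\langle\Upsilon,T\rangle.
\]
Here $\langle Z,T\rangle=2\sum_ix_i^2(Z\one)_i-2x^TZx\le4\sigma\theta_D$. From $0\le T_{ij}\le2x_i^2+2x_j^2$ and $m\le d_h$ we also get
\[
|\langle N\circ(A+B),T\rangle|\le4\max_i\|Ne_i\|\,\|A+B\|\le4\Big(\theta_D+\frac{\mu_2\sqrt n}{2d_h}\Big)\sqrt2\,\Delta\le6(1+\mu_2)\theta_D\Delta.
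\]
This contradicts the hypothesis when $C=3(1+\mu_2)$. The last assertion follows from Weyl's inequality and from $|\widehat S_{ij}-\overline S_{ij}|\le\|\widehat S-\overline S\|$.
\end{proof}

For the choice of $\widetilde F$ and $\widetilde G$ in \cite{ZZD}, the hypotheses of Theorem 2 there say that $\delta_D\rho_D$ and $\delta_S\rho_S$ exceed large multiples of $\sigma\theta_D$ and $\sigma\theta_S$. In the proof given there, the multiple depends on an a priori bound for the Frobenius error. Theorem \ref{thm:detect} displays this dependence; one such bound is $\Delta\le\sqrt2\,nb$.

\section{An example with dominant bias}\label{sec:example}

We show that \eqref{eq:ZZD} can fail with constants independent of $n$. Let the true points form the grid $\{1,\dots,q\}^5$, so that $n=q^5$ and $r=5$, and let $q\to\infty$. Take $\bar s_{12}=\bar s_{21}=1$ and no other outliers. Let $\eta=1/2$, and let the $\xi_l$ be uniform signs, so that the noise is smaller than every true distance. Sample $m=\lceil d_h/\log n\rceil$ pairs uniformly, use \eqref{eq:rho}, and set $\widetilde F=\widetilde G=0$. Then $a_D=a_S=1$, and \eqref{eq:model} has compact level sets. The number $\gamma=20q^2$ bounds $\sigma$, all $y_l$, and all entries of $\overline D$ and $\overline S$.

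We claim that, on the event of Proposition \ref{prop:prob} and for large $n$, every optimal solution satisfies \eqref{eq:b} with
\begin{equation}\label{eq:claim}
b_S=\gamma,\qquad b_D=4\gamma\log^3n.
\end{equation}
The bound for $\widehat S$ holds because lowering an entry that exceeds $\gamma$ to $\gamma$ would decrease the objective.

For the other bound, realize $\widehat D$ by centered points $p_i$ with Gram matrix $H$. Comparison with the feasible point $(0,0)$ gives $\|\cO(\widehat D+\widehat S)\|\le2\|y\|$, and hence $\langle N,\widehat D\rangle\le2\gamma$. On the other hand, since $\theta_D=o(1/n)$,
\[
\langle N,\widehat D\rangle=\frac{2\tr H}{n-1}+2\sum_i(W\one)_iH_{ii}-2\langle W,H\rangle\ge\Big(\frac2{n-1}-4\theta_D\Big)\tr H\ge\frac{\tr H}n.
\]
Thus $\tr H\le2n\gamma$. Choose $i$ to maximize $\alpha=\|p_i\|^2$, and suppose that $\alpha>\gamma\log^3n$. Consider the observations that involve $i$, and write $j$ for the other index. The average of $\|p_j\|^2$ over these observations is
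\[
\frac{\sum_jN_{ij}\|p_j\|^2}{(N\one)_i}\le\frac{2n\gamma\theta_S}{1/n-\theta_D}=O(\gamma\log^2n)=o(\alpha).
\]
Their residuals satisfy $\widehat D_{ij}+\widehat S_{ij}-y_l\ge\alpha/2-\|p_j\|^2-\gamma$, so their mean square is at least $(1/4-o(1))\alpha^2$. Now move $p_i$ to the origin. The squared residuals become at most $(\|p_j\|^2+\gamma)^2\le2\alpha\|p_j\|^2+2\gamma^2$, with mean $o(\alpha^2)$. The other residuals are unchanged, and $\tr(-JDJ)=2\min_x\sum_j\|p_j-x\|^2$ does not increase. This contradicts optimality. Hence $\|\widehat D\|_\infty\le4\alpha\le4\gamma\log^3n$, which proves \eqref{eq:claim}.

With these values, $\max\{\Gamma_1,\Gamma_2\}=O(n^{9/5}\log^8n)$, whereas $\beta^2=n(n-1)/16$. So $K=o(\beta)$, and Theorem \ref{thm:main} gives
\[
\Err^2=(1+o(1))\,n^2/16
\]
with probability at least $1-1/n$. This contradicts \eqref{eq:ZZD}.

The step of \cite{ZZD} that fails here is its Proposition 4, which bounds $\|\cO^*(\zeta)\|_2/m$ by a multiple of $\sigma\theta_D$. Indeed, $\cO^*(\zeta)/m=Z+\eta^2N$ and $\|N\|_2\ge\one^TN\one/n=1/n$, while $\sigma\theta_D=o(1/n)$ in this example.

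\section{Conclusions}\label{sec:concl}

An entrywise bound on an EDM is also a bound on its action as a Hadamard multiplier. For this reason, restricted strong convexity for the model \eqref{eq:model} follows from one identity and from norm bounds on the sampling matrix. Together with first-order optimality and the matrix Bernstein inequality, this proves the risk bound of \cite{ZZD} wherever it holds, and it identifies the bias term that is needed elsewhere.

\end{document}
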